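# Oracle-Efficient Multi-Group Online Learning with Group-Size Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an online learner that competes with the best hypothesis on every group in an infinite family, and that accesses groups and hypotheses only through an optimization oracle. Suppose the contexts are i.i.d. from an unknown distribution and the labels are adversarial. On every group and every time interval, the regret is $\tilde O(\sqrt{dN})$, where $d$ bounds the VC dimensions and $N$ counts the rounds of the interval in which the group appears. This is optimal up to logarithmic factors. The best previous oracle-efficient bound that we know of is $\tilde O(\sqrt{dT})$, where $T$ is the full horizon. For $\sigma$-smooth contexts we obtain a group-dependent bound that is never worse than $\tilde O(\sqrt{dT}\,\sigma^{-1/4})$, improving on $\tilde O(\sqrt{dT/\sigma})$.

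## 1 Introduction

A predictor that is accurate on average can be poor on a subpopulation. A diagnostic model, for example, may fail on patients with a rare combination of conditions, even though a simple rule would serve them well. Multi-group learning asks for one predictor that does nearly as well, on each of many overlapping groups, as the best rule for that group.

Let $\mathcal G\subseteq\{0,1\}^{\mathcal X}$ be a class of groups and $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ a class of hypotheses, each of VC dimension at most $d$, where $d\ge1$. Let $\ell:\{\pm1\}^2\to[0,1]$ be a loss. Figure 1 gives the protocol.

> In round $t=1,\dots,T$:
> - A context $x_t$ is drawn and shown to both players.
> - The adversary, knowing the whole past and $x_t$, fixes a label $y_t$.
> - The learner draws a prediction $\hat y_t$ and then sees $y_t$.
>
> **Figure 1:** Multi-group protocol.

For an interval $I\subseteq[T]$, the regret on a group $g$ and the size of $g$ are
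$$
\mathrm{Reg}_I(g):=\max_{h\in\mathcal H}\sum_{t\in I}g(x_t)\big(\ell(\hat y_t,y_t)-\ell(h(x_t),y_t)\big),\qquad N_I(g):=\sum_{t\in I}g(x_t).
$$
Since $\mathrm{Reg}_I(g)\le N_I(g)$ always holds, a useful bound must be small compared with $N_I(g)$.

Blum and Lykouris [4] obtained regret of order $\sqrt{N_{[T]}(g)}$ by treating each pair $(g,h)$ as a sleeping expert. Acharya et al. [1] avoided enumerating $\mathcal H$, but still enumerate $\mathcal G$. Deng, Hsu and Liu [7] gave an algorithm that enumerates neither class, with regret $\tilde O(\sqrt{dT/\sigma})$ for $\sigma$-smooth contexts. Their group-size bounds need finite classes with extra structure. They left open whether an oracle-efficient learner can have regret $o(N_{[T]}(g))$ for infinite $\mathcal G$ and $\mathcal H$.

More recently, Okoroafor [18, Theorem 3.3] proved an oracle-efficient $\tilde O(\sqrt{dT})$ bound for independent contexts. Like the bound of [7], it is vacuous for a group that appears fewer than $\sqrt{dT}$ times.

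| Algorithm | Contexts | Regret on $g$ | Enumerates |
|---|---|---|---|
| Sleeping experts [4] | arbitrary | $\sqrt{N_{[T]}(g)\log(\lvert\mathcal G\rvert\lvert\mathcal H\rvert)}$ | $\mathcal G\times\mathcal H$ |
| Okoroafor [18] | independent | $\sqrt{dT}$ | nothing |
| **Theorem 1** | i.i.d., unknown law | $\sqrt{dN_I(g)}$ for all $I$ | nothing |
| Deng et al. [7] | $\sigma$-smooth | $\sqrt{dT/\sigma}$ | nothing |
| **Theorem 2** | $\sigma$-smooth | $\sqrt{dN_I(g)}+\sqrt d\,\big(N_I(g)\lvert I\rvert\mu(g)/\sigma\big)^{1/4}$ for all $I$ | nothing |

**Table 1:** Multi-group regret, omitting constants and factors logarithmic in $T$ and $1/\sigma$. The last two rows assume that the base measure $\mu$ can be sampled.

We answer the question of [7] for i.i.d. contexts, with the optimal rate up to logarithmic factors. In their smoothed model we improve the dependence on both the group and $\sigma$, although we do not reach $\sqrt{dN_I(g)}$ for every group. We also show that, for smooth contexts with an unknown base measure, regret $o(N_{[T]}(g))$ is impossible.

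Section 2 reduces the problem to designing *auditors*, which search for groups on which the learner is doing badly. Section 3 gives the main technical result, a generalization bound for the set of contexts at which a perturbed leader is unstable. Section 4 builds the auditors and states the regret bounds. All proofs are in the supplementary material.

### 1.1 Preliminaries

**Contexts.** In the *i.i.d. model* [16], each $x_t$ is drawn independently of the past from a distribution $\mu$ that the learner does not know. In the *$\sigma$-smooth model* [3, 11], the adversary chooses the law of $x_t$ given the past, subject to having density at most $1/\sigma$ with respect to $\mu$. Here the learner knows $\sigma$ and can sample from $\mu$. We write $\mu(\varphi)=\int\varphi\,d\mu$.

**Oracle.** Let $A=\{-1,0,1\}$ and $\mathcal F=\{g\cdot h:g\in\mathcal G,\ h\in\mathcal H\}$. A function $f\in\mathcal F$ is a specialist in the sense of [9], and the value $0$ means that it is asleep. Given points $z_1,\dots,z_m$ and *tables* $v_i:A\to\mathbb R$, the oracle returns an $f\in\mathcal F$ maximizing $\sum_i v_i(f(z_i))$. Ties are broken by any fixed rule. For the zero-one loss, this is the exact version of the weighted $(\mathcal G,\mathcal H)$-oracle of [7].

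**Conventions.** We assume $T\ge2$ and $\delta\in(0,1/2]$. We put $L=\ln(T/(\sigma\delta))$, with $\sigma=1$ in the i.i.d. model. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. We make the usual measurability assumptions, which hold for countable classes.

## 2 A Meta Algorithm for Many Groups

Define $r_t(0)=0$ and $r_t(a)=\ell(\hat y_t,y_t)-\ell(a,y_t)$ for $a=\pm1$. Put $R_I(f)=\sum_{t\in I}r_t(f(x_t))$, so that $\mathrm{Reg}_I(g)=\max_hR_I(gh)$.

As in [7, 18], the learner plays against a distribution over pairs $(g,h)$. We use many such distributions at once, each tuned to one interval and one group size.

**Intervals.** Let $\mathcal J$ consist of the intervals $[i2^j\,..\,(i+1)2^j-1]$, with $i\ge1$ and $j\ge0$, that lie in $[T]$. These are the geometric covering intervals of Daniely et al. [6]. There are at most $2T$ of them, and each round lies in $O(\log T)$ of them. Every interval $I\subseteq[T]$ is a disjoint union of $O(\log T)$ members of $\mathcal J$.

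**Auditors.** An auditor $i$ has an interval $J_i\in\mathcal J$ and a rate
$$\eta_i\in\mathcal E:=\{2^{-j}:2\le j\le2+\lceil\log_2T\rceil\}.$$
It is *active* in the rounds $t\in J_i$. In such a round it holds a distribution $q_{t,i}$ over $\mathcal F$ that is determined by rounds $1,\dots,t-1$. One oracle call produces a sample from $q_{t,i}$.

Algorithm 1 lets each auditor bet on the learner's regret. The use of sleeping bettors to aggregate runs on geometric covering intervals is due to Jun et al. [14]. The update with several fixed rates is that of Gaillard et al. [10].

> **Algorithm 1: Betting auditors**
>
> **Input:** a finite set $\mathcal B$ of auditors. Set $W_{0,i}=1/|\mathcal B|$ for all $i$.
>
> **For** $t=1,\dots,T$:
> 1. Receive $x_t$.
> 2. Repeat at most $T$ times: draw an active $i$ with probability proportional to $\eta_iW_{t-1,i}$, and draw $f\sim q_{t,i}$. If $f(x_t)\ne0$, predict $\hat y_t=f(x_t)$ and stop repeating.
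> 3. If all $T$ draws were asleep, predict $\hat y_t=1$.
> 4. Receive $y_t$. For each active $i$, draw a fresh $f_{t,i}\sim q_{t,i}$ and set $W_{t,i}=W_{t-1,i}\big(1+\eta_ir_t(f_{t,i}(x_t))\big)$. Other wealths are unchanged.

When the auditor is fixed we drop the index $i$ and write
$$
\omega_t(x)=\Pr_{f\sim q_t}[f(x)\ne0],\qquad \bar r_t=\mathbb E_{f\sim q_t}\,r_t(f(x_t)).
$$
In the second expectation, $x_t$, $\hat y_t$ and $y_t$ are held fixed.

**Lemma 1** (Meta regret). *Suppose $\ln|\mathcal B|\le CL$. With probability at least $1-\delta/2$, every auditor satisfies*
$$\sum_{t\in J}\big(\bar r_t-2\eta\,\omega_t(x_t)\big)\le CL/\eta .$$

Thus no auditor finds much regret. It remains to build auditors that find almost as much as the best $f=gh$, with an error that depends on the size of $g$.

## 3 Gumbel Noise Meets Sample Compression

Our auditors follow the perturbed leader [15]. They use independent Gumbel variables at each point, as in perturb-and-MAP [13].

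**Noise tables.** A *noise table* is $\xi(a)=\gamma(a)-\gamma(0)$ for $a\in A$, where the three variables $\gamma(a)$ are independent standard Gumbels. It has mean zero and $\xi(0)=0$. A specialist therefore collects noise only where it is awake, so small groups receive little noise.

The next lemma collects standard facts. Part (c) is an offset inequality in the style of [17].

**Lemma 2.** *Let $M\in[-\infty,\infty)^A$ have a finite entry. Let $p_a\propto e^{M_a}$ be a probability vector, with entropy $\mathrm{Ent}(p)$. Let $a^*$ maximize $M_a+\xi(a)$.*

*(a) $\mathbb E\max_a(M_a+\xi(a))=\ln\sum_ae^{M_a}$. Moreover, $a^*\sim p$ and $\mathbb E\,\xi(a^*)=\mathrm{Ent}(p)$.*

*(b) For $\Delta\ge0$, the two largest values of $M_a+\xi(a)$ are within $\Delta$ of each other with probability at most $e^\Delta\,\mathrm{Ent}(p)$.*

*(c) For fixed points $z_1,\dots,z_m$, numbers $\tau_i\in[0,1/2]$ and independent noise tables $\xi_i$,*
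$$\mathbb E\max_{f\in\mathcal F}\sum_{i=1}^m\big(\tau_i\xi_i(f(z_i))-2\tau_i^2|f(z_i)|\big)\le2d\ln(m+1).$$

**Gaps.** A *score* is a function $S(f)=\sum_iv_i(f(z_i))$, and its *leader* $f^*$ is the oracle's answer. Put $M_a(x)=\max\{S(f):f(x)=a\}$, with $\max\emptyset=-\infty$. The *gap* $\Gamma(x)\in[0,\infty]$ is the difference between the two largest values of $M_a(x)$. A new observation at $x$ can overturn the leader's value there only if the gap is small.

An auditor with rate $\eta$ charges each specialist for being awake. It uses the payoff tables
$$u_s(a)=r_s(a)-3\eta|a|.$$
The table $u_s$ is determined by $(\hat y_s,y_s)$, and any two of its entries differ by at most $2$.

Lemma 2(b) controls gaps at points that carry noise. We need to control the gap at the next context, and there are two obstacles. The set $\{\Gamma\le\Delta\}$ is the disagreement region of all near-maximizers, and such regions can have unbounded VC dimension. The labels may also depend on all earlier contexts, so the labeled sample is not exchangeable. The following lemma handles both.

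**Lemma 3** (Small gaps generalize). *Fix $1\le n\le T$, $\eta\in\mathcal E$, $\Delta\ge0$ and $\varepsilon\in(0,1/2)$. Let $x_1,\dots,x_n$ be i.i.d. from $\mu$, and let $\xi_1,\dots,\xi_n$ be independent noise tables, independent of the contexts. With probability at least $1-\varepsilon$, simultaneously for all $(\hat y_s,y_s)_{s\le n}$, the score $S(f)=\sum_{s\le n}(u_s+\xi_s)(f(x_s))$ satisfies*
$$
n\,\mu\{x:\Gamma(x)\le\Delta\}\le C\ln T\cdot\Big(\#\{s:\Gamma(x_s)\le\Delta\}+d\ln T+\ln\tfrac1\varepsilon\Big).
$$

The idea is that, at a constant fraction of the points, the noise makes the leader's value the worst of the three, whatever the label. The set of near-maximizers can be reconstructed without most of these points, so they serve as a test sample.

Wiener et al. [19] bound the disagreement region of a version space by means of a small compression set. Here the reconstruction uses most of the sample. The union bound is still affordable, because the noise and a short description together determine which points are left out.

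## 4 Group-Size Regret by Perturbed Auditors

Each auditor below defines a random score $S_t$ for $t\in J=[J_1..J_2]$, and $q_t$ is the law of its leader. The perturbation is drawn afresh for every oracle call.

**The i.i.d. auditor $(J,\eta)$.** Draw independent noise tables $\xi_s$ and set
$$S_t(f)=\sum_{s=J_1}^{t-1}(u_s+\xi_s)(f(x_s)).$$
We use one auditor for each $(J,\eta)\in\mathcal J\times\mathcal E$.

Adding one noise term per round goes back to Devroye et al. [8]. To our recollection, noise on the observed contexts, of Gaussian type, also underlies recent single-group learners for unknown $\mu$. We claim no novelty for that device or for the single-group rate, which [18] already covers.

**The smooth auditor $(J,\eta,\kappa,n)$.** Draw a Poisson process $(z_i)$ of intensity $n\mu$, following Haghtalab et al. [11]. Draw a noise table for each $z_i$ and set
$$S_t(f)=\sum_{s=J_1}^{t-1}u_s(f(x_s))+\sum_i\big(\xi_i(f(z_i))-\kappa|f(z_i)|\big).$$
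We use one auditor for each $(J,\eta)\in\mathcal J\times\mathcal E$ and each choice of $n$ and $1/\kappa$ among the powers of two in $[1,2T/\sigma]$.

In both cases $\ln|\mathcal B|\le CL$. Let $\mathbb E_*$ denote expectation over the perturbation with the history fixed. Let $\Gamma_t$ be the gap of $S_t$, and define the *instability*
$$\psi_t(x)=\mathbb E_*\,e^{-\Gamma_t(x)}.$$

**Lemma 4** (Regret decomposition). *For either auditor, every history and every $f=gh$,*
$$
R_J(f)\le3\eta N_J(g)+\sum_{t\in J}\big(\bar r_t-2\eta\,\omega_t(x_t)\big)+\sum_{t\in J}\big(15\psi_t(x_t)-\eta\,\omega_t(x_t)\big)+P(g).
$$
*Here $P(g)=0$ for the i.i.d. auditor, and $P(g)=\kappa n\mu(g)+4d\ln(n+1)/\kappa$ for the smooth auditor.*

Lemma 1 bounds the first sum. The next lemma shows that the charge for being awake pays for nearly all of the instability.

**Lemma 5.** *In the i.i.d. model, with probability at least $1-\delta/2$, every i.i.d. auditor satisfies*
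$$\sum_{t\in J}\big(15\psi_t(x_t)-\eta\,\omega_t(x_t)\big)\le CdL^6/\eta .$$

**Theorem 1** (I.i.d. contexts). *Run Algorithm 1 with the i.i.d. auditors. For every $\mu$ and every adaptive label adversary, with probability at least $1-\delta$,*
$$\mathrm{Reg}_I(g)\le C\sqrt{d\,N_I(g)\,L^7}\qquad\text{for all }g\in\mathcal G\text{ and all intervals }I\subseteq[T].$$
*Each round uses at most $T+O(\log^2T)$ oracle calls, each on at most $T$ points. The algorithm does not need to know $\mu$, $d$ or $\delta$.*

The smooth model is handled in the same way.

**Lemma 6.** *In the $\sigma$-smooth model, with probability at least $1-\delta/2$, every smooth auditor satisfies*
$$\sum_{t\in J}\big(15\psi_t(x_t)-\eta\,\omega_t(x_t)\big)\le\frac{CdL}{\eta}\Big(1+\frac{|J|}{\sigma n}\Big).$$

**Theorem 2** (Smooth contexts). *Run Algorithm 1 with the smooth auditors. Against every $\sigma$-smooth adversary, with probability at least $1-\delta$, for all $g\in\mathcal G$ and all intervals $I\subseteq[T]$,*
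$$\mathrm{Reg}_I(g)\le C\sqrt{dL^3}\,\Big(N_I(g)\cdot\max\big\{N_I(g),\ |I|\mu(g)/\sigma\big\}\Big)^{1/4}.$$
*Each round uses at most $T+O(\log^4(T/\sigma))$ oracle calls, each on $O(T/\sigma)$ points in expectation.*

**Discussion.** Theorem 1 is optimal up to logarithmic factors at every group size, by the standard lower bound. Let $g$ consist of $d$ equally likely points shattered by $\mathcal H$, with $T\mu(g)\ge d$. Use uniformly random labels and the zero-one loss. Khintchine's inequality then gives expected regret $\Omega(\sqrt{dT\mu(g)})$ for every learner, and $T\mu(g)=\mathbb EN_{[T]}(g)$.

Theorem 2 always gives $\tilde O(\sqrt{d|I|}\,\sigma^{-1/4})$. This extends the single-group rate of [11] to all groups and intervals. Up to logarithmic factors, the bound is $o(N_I(g))$ once $N_I(g)\gg d+(d^2|I|\mu(g)/\sigma)^{1/3}$.

Theorem 1 needs no access to $\mu$, while Theorem 2 does. The binary-search adversary familiar from lower bounds for unknown base measures (see [2]) shows that Theorem 1 cannot be extended to smooth contexts without such access.

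**Proposition 1.** *Take the zero-one loss, let $\mathcal H$ be the class of thresholds, and put $m=\lfloor\sqrt T\rfloor$. There is a fixed group $g$ with the following property. For every learner without access to the base measure, some base measure and some $\frac12$-smooth adversary force $N_{[T]}(g)\le m$ and $\mathbb E\,\mathrm{Reg}_{[T]}(g)\ge m/4$.*

## 5 Future Work

The main case left open is the smooth model with a samplable base measure, for groups that appear much less often than $|I|\mu(g)/\sigma$. We do not know whether polynomially many oracle calls suffice for regret $\tilde O(\sqrt{dN_I(g)})$ there.

It would also be useful to reduce the number of oracle calls, which is dominated by the rejection sampling in Algorithm 1. Another direction is to replace $N_I(g)$ by the loss of the best hypothesis on $g$. We have not tried to optimize the logarithmic factors.

---

# Supplementary Material

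## A Standard Facts

**(F1) Patterns and covers.** By Sauer's lemma, $\mathcal F$ has at most $(m+1)^{2d}$ restrictions to any $m$ points. Applying [12] to $\mathcal G$ and $\mathcal H$ separately gives a set $\bar{\mathcal F}\subseteq\mathcal F$ with $\ln|\bar{\mathcal F}|\le Cd\ln T$, such that each $f\in\mathcal F$ has some $\bar f\in\bar{\mathcal F}$ with $\mu\{f\ne\bar f\}\le1/T$. This cover is used only in the analysis.

**(F2) Relative deviations** [5, Section 5]. Suppose a class of sets has at most $(m+1)^D$ traces on any $m$ points, for every $m$. Let $x_1,\dots,x_n$ be i.i.d. from $\mu$, and let $\varepsilon\le1/2$. With probability at least $1-\varepsilon$, every set $E$ in the class satisfies
$$\#\{s:x_s\in E\}\le2n\mu(E)+C\big(D\ln(n+1)+\ln\tfrac1\varepsilon\big).$$

**(F3) Martingale Chernoff bounds.** Let $X_t\in[0,1]$ be a finite adapted sequence with conditional means $m_t$. Each of the following holds with probability at least $1-\varepsilon$:
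$$\sum X_t\le2\sum m_t+2\ln\tfrac1\varepsilon,\qquad\sum m_t\le2\sum X_t+2\ln\tfrac1\varepsilon .$$

**(F4) Mecke's formula** [20, Theorem 4.1]. Let $\Pi$ be a Poisson process with finite intensity measure $\nu$. For integrable $\varphi$,
$$\mathbb E\sum_{w\in\Pi}\varphi(w,\Pi)=\int\mathbb E\,\varphi(w,\Pi+\delta_w)\,\nu(dw),$$
where $\Pi+\delta_w$ is $\Pi$ with the point $w$ added.

**(F5) Tuning.** Let $B\ge1$, $D\ge0$ and $0\le N\le T$. Suppose $R\le N$, and $R\le3\eta N+B/\eta+D$ for all $\eta\in\mathcal E$. Then $R\le5\sqrt{NB}+D$.

Indeed, if $N\le16B$, then $R\le N\le4\sqrt{NB}$. Otherwise $\eta^*=\sqrt{B/N}$ lies in $[T^{-1/2},1/4]$, and we take $\eta\in\mathcal E\cap[\eta^*/2,\eta^*]$.

## B Proof of Lemma 1

Let $W_t=\sum_iW_{t,i}$. Condition on the past, $x_t$ and $y_t$. Let $Q$ be the law of one draw $f$ in step 2, and put
$$\alpha=Q\{f(x_t)\ne0\},\qquad\lambda=\mathbb E_Q[\ell(f(x_t),y_t)\mid f(x_t)\ne0],$$
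with $\lambda=0$ if $\alpha=0$.

If some draw is awake, the prediction has conditional expected loss $\lambda$. Hence $\mathbb E\,\ell(\hat y_t,y_t)-\lambda\le(1-\alpha)^T$. The draws in step 4 are conditionally independent of $\hat y_t$, so
$$
\mathbb E[W_t-W_{t-1}]=\Big(\sum_{i\text{ active}}\eta_iW_{t-1,i}\Big)\,\alpha\,\big(\mathbb E\,\ell(\hat y_t,y_t)-\lambda\big)\le W_{t-1}\,\alpha(1-\alpha)^T\le\frac{W_{t-1}}T .
$$
Thus $\mathbb EW_T\le e$, and $W_T\le4e/\delta$ with probability at least $1-\delta/4$. Write $X_t=r_t(f_{t,i}(x_t))$. On this event, every auditor satisfies
$$\sum_{t\in J}\ln(1+\eta X_t)\le\ln(4e|\mathcal B|/\delta).\tag{1}$$

For $z\ge-1/2$ we have $1/(1+z)\le1-z+2z^2$. Conditionally on everything before the draw of $f_{t,i}$, this gives
$$\mathbb E\,(1+\eta X_t)^{-1}\le\exp\big(-\eta\bar r_t+2\eta^2\omega_t(x_t)\big).$$
So $\prod_{t\in J}e^{\eta\bar r_t-2\eta^2\omega_t(x_t)}/(1+\eta X_t)$ has expectation at most one. By Markov's inequality and a union bound, with probability at least $1-\delta/4$ every auditor satisfies
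$$\sum_{t\in J}\big(\eta\bar r_t-2\eta^2\omega_t(x_t)\big)\le\sum_{t\in J}\ln(1+\eta X_t)+\ln(4|\mathcal B|/\delta).$$
Combine this with (1) and divide by $\eta$. ∎

## C Proof of Lemma 2

(a) The first two claims are the Gumbel-max identities, since subtracting $\gamma(0)$ cancels the mean of the Gumbel law. They imply
$$\mathbb E\,\xi(a^*)=\ln\sum_ae^{M_a}-\sum_{a:\,p_a>0}p_aM_a=\mathrm{Ent}(p).$$

(b) Apply (a) with $M_a$ lowered by $\Delta$. The probability that $a$ wins by more than $\Delta$ is
$$\frac{p_a}{1+(e^\Delta-1)(1-p_a)}\ge p_a-e^\Delta p_a(1-p_a).$$
Sum over $a$, and use $\sum_ap_a(1-p_a)\le\mathrm{Ent}(p)$.

(c) For $a\ne0$, the variable $\xi(a)$ is standard logistic. For $\tau\in[0,1/2]$,
$$\mathbb Ee^{\tau\xi(a)}=\frac{\pi\tau}{\sin\pi\tau}=\prod_{j\ge1}(1-\tau^2/j^2)^{-1}\le e^{2\tau^2}.$$
The last step uses $-\ln(1-z)\le1.2z$ on $[0,1/4]$. Thus, for each fixed $f$, the exponential of the sum in (c) has mean at most one. By (F1), the maximum is over at most $(m+1)^{2d}$ distinct sums. Jensen's inequality finishes the proof. ∎

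## D Proof of Lemma 3

For $V\subseteq\mathcal F$, let $\mathrm{DIS}(V)$ be the set of contexts at which two members of $V$ differ.

**Step 1: descriptions.** A *description* $D$ consists of

- a function $\bar f\in\bar{\mathcal F}$,
- a set $U\subseteq[n]$, and
- a triple $(\hat y_s,y_s,b_s)\in\{\pm1\}^2\times A$ for each $s\in U$.

It determines the tables $u_s$ for $s\in U$. At most $|\bar{\mathcal F}|(12n)^j$ descriptions have $|U|=j$.

Given $D$, call an index $s\notin U$ *held out* if
$$\xi_s(\bar f(x_s))\le\xi_s(a)-2\quad\text{for both }a\ne\bar f(x_s),$$
and *pinned* otherwise. Let $V_D$ be the set of $f\in\mathcal F$ such that $f(x_s)=\bar f(x_s)$ at every pinned $s$ and
$$\sum_{s\in U}(u_s+\xi_s)(f(x_s))\ge\sum_{s\in U}(u_s+\xi_s)(b_s)-\Delta.\tag{2}$$

**Step 2: held-out points are a test sample.** Fix $D$ with $|U|=j<n$. The three Gumbel variables of a table are exchangeable. So, given $x_s$, an index $s\notin U$ is held out with a probability $\rho>0$ that is an absolute constant. The set of held-out indices is therefore independent of the contexts, and its size $K$ is $\mathrm{Binomial}(n-j,\rho)$.

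Condition on that set, on $(x_s,\xi_s)_{s\in U}$, and on the pinned contexts. Then $V_D$ is fixed, and the held-out contexts are still i.i.d. from $\mu$. For $\alpha\in[0,1]$, it follows that
$$
\Pr\big[\mu(\mathrm{DIS}(V_D))>\alpha\text{ and no held-out }x_s\text{ lies in }\mathrm{DIS}(V_D)\big]\le\mathbb E(1-\alpha)^K\le e^{-\rho\alpha(n-j)}.
$$
For $\alpha>1$ the event is empty.

Take a union bound over $j$ and $D$. With probability at least $1-\varepsilon/2$, every description whose held-out contexts all avoid $\mathrm{DIS}(V_D)$ satisfies
$$
n\,\mu(\mathrm{DIS}(V_D))\le|U|+\rho^{-1}\Big(\ln|\bar{\mathcal F}|+|U|\ln(12n)+\ln\frac{2n}\varepsilon\Big).\tag{3}
$$
When $|U|=n$, this inequality is trivial.

Also apply (F2) to the sets $\{f\ne f'\}$ with $f,f'\in\mathcal F$. With probability at least $1-\varepsilon/2$,
$$\mu\{f\ne f'\}\le1/T\ \Longrightarrow\ \#\{s:f(x_s)\ne f'(x_s)\}\le C\big(d\ln T+\ln\tfrac1\varepsilon\big).\tag{4}$$
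Neither event refers to the actual labels. Assume that both hold.

**Step 3: the near-maximizers have a short description.** Fix any $(\hat y_s,y_s)_{s\le n}$. Let $f^*$ be the leader and put $V=\{f:S(f)\ge S(f^*)-\Delta\}$. Then $\{\Gamma\le\Delta\}=\mathrm{DIS}(V)$.

Choose $\bar f\in\bar{\mathcal F}$ with $\mu\{f^*\ne\bar f\}\le1/T$, and let
$$U=\{s:\Gamma(x_s)\le\Delta\}\cup\{s:f^*(x_s)\ne\bar f(x_s)\}.$$
Let $D$ consist of $\bar f$, this set $U$, the actual pairs $(\hat y_s,y_s)$ on $U$, and $b_s=f^*(x_s)$. We claim that $V_D=V$.

If $f\in V$, then $f(x_s)=f^*(x_s)=\bar f(x_s)$ for all $s\notin U$. Only indices in $U$ contribute to $S(f)-S(f^*)$, so (2) holds and $f\in V_D$.

Conversely, let $f\in V_D$, and split $S(f)-S(f^*)$ into three parts.

- The pinned indices contribute zero.
- The indices in $U$ contribute at least $-\Delta$, by (2).
- Each held-out index contributes a nonnegative amount. Moving away from $f^*(x_s)=\bar f(x_s)$ gains at least $2$ in $\xi_s$ and loses at most $2$ in $u_s$.

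Hence $f\in V$, which proves the claim.

Every index $s$ with $x_s\in\mathrm{DIS}(V)$ belongs to $U$. So no held-out context lies in $\mathrm{DIS}(V_D)$, and (3) applies to $D$. Bounding $|U|$ by means of (4), and $\ln|\bar{\mathcal F}|$ by (F1), gives the lemma. ∎

## E Proof of Lemma 4

Define $S_{J_2+1}$ by the same formula as the earlier scores, and let $\Phi_t=\mathbb E_*\max_fS_t(f)$.

Fix the perturbation in $S_t$. Put $M_a=M_a(x_t)$ and $b=f^*(x_t)$. Then $M_b=\max S_t$, and $M_a\le M_b-\Gamma_t(x_t)$ for $a\ne b$. Since the entries of $u_t$ differ by at most $2$,
$$
\ln\sum_ae^{M_a+u_t(a)}\le M_b+u_t(b)+\ln\big(1+2e^{2-\Gamma_t(x_t)}\big)\le M_b+u_t(b)+15e^{-\Gamma_t(x_t)}.
$$

Couple $S_{t+1}$ with $S_t$ by reusing the perturbation. For the i.i.d. auditor, Lemma 2(a) shows that the left side is the mean of $\max S_{t+1}$ over the new table $\xi_t$. For the smooth auditor, the left side is at least $\max_a(M_a+u_t(a))=\max S_{t+1}$. In both cases,
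$$\Phi_{t+1}-\Phi_t\le\bar r_t-3\eta\,\omega_t(x_t)+15\psi_t(x_t).\tag{5}$$

Noise tables have mean zero. So the i.i.d. auditor has $\Phi_{J_1}=0$ and
$$\Phi_{J_2+1}\ge\mathbb E_*S_{J_2+1}(f)=R_J(f)-3\eta N_J(g).$$
For the smooth auditor, the same reasoning gives
$$\Phi_{J_2+1}\ge R_J(f)-3\eta N_J(g)-\kappa n\mu(g).$$
Lemma 2(c) with $\tau_i=\kappa/2$, followed by Jensen's inequality for the number of Poisson points, gives $\Phi_{J_1}\le4d\ln(n+1)/\kappa$. Summing (5) over $t\in J$ proves the lemma. ∎

## F Proof of Lemma 5

**Good contexts.** Consider all triples consisting of an auditor, a round $t\in J$ with $n:=t-J_1\ge1$, and an integer $1\le\Delta\le\lceil\ln T\rceil$. Their number is bounded by some $K=T^{O(1)}$. For each triple, apply Lemma 3 to $x_{J_1},\dots,x_{t-1}$ with $\varepsilon=\delta/(8KT)$.

By Markov's inequality and a union bound, the contexts have the following property with probability at least $1-\delta/8$. For every triple, the conclusion of Lemma 3 fails with probability at most $1/T$ over the noise. That conclusion is uniform in the labels, so it applies to the realized history. Thus
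$$\mathbb E_*\,n\mu\{\Gamma_t\le\Delta\}\le1+CL\big(\mathbb E_*\#\{s:\Gamma_t(x_s)\le\Delta\}+dL\big).\tag{6}$$
Here and below, $s$ ranges over $[J_1..t-1]$.

By (F2) and a union bound over intervals, with probability at least $1-\delta/8$ we also have
$$\sum_s g(x_s)\le2n\mu(g)+CdL\quad\text{for all }g,\ J\text{ and }t.\tag{7}$$
Assume (6) and (7).

**Gaps on the sample.** Let $Z=\mathbb E_*\sum_s\xi_s(f^*(x_s))$. Fix $s$ and condition on all noise tables except $\xi_s$. Then $M_a(x_s)$ is a constant plus $\xi_s(a)$, and $f^*(x_s)$ is the maximizing $a$. Parts (a) and (b) of Lemma 2, summed over $s$, give $Z\ge0$ and
$$\mathbb E_*\#\{s:\Gamma_t(x_s)\le\Delta\}\le e^\Delta Z.\tag{8}$$
For any $\tau\in(0,1/2]$, Lemma 2(c) and (7) give
$$Z\le2\tau\,\mathbb E_*\sum_s|f^*(x_s)|+\frac{2d\ln(n+1)}\tau\le4\tau n\,\mu(\omega_t)+\frac{CdL}\tau.\tag{9}$$

**Gaps off the sample.** For every $\Gamma\in[0,\infty]$,
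$$e^{-\Gamma}\le\frac1T+\sum_{\Delta=1}^{\lceil\ln T\rceil}e^{1-\Delta}\,\mathbf 1\{\Gamma\le\Delta\}.$$
Together with (6) and (8), this gives $n\,\mu(\psi_t)\le CL^2(Z+d)$. Now use (9) with $\tau=c\eta/L^2$, for a small enough constant $c$. We obtain
$$\mu(\psi_t)\le\frac\eta{60}\,\mu(\omega_t)+\frac{CdL^5}{\eta\,n}.$$
In round $t=J_1$ we use $\psi_t\le1$. Summing the harmonic series yields
$$\sum_{t\in J}\mu(\psi_t)\le\frac\eta{60}\sum_{t\in J}\mu(\omega_t)+\frac{CdL^6}\eta.\tag{10}$$

**From means to realized values.** The functions $\psi_t$ and $\omega_t$ take values in $[0,1]$ and are determined before $x_t$ is drawn. By (F3), with probability at least $1-\delta/4$ every auditor satisfies
$$\sum_{t\in J}\psi_t(x_t)\le2\sum_{t\in J}\mu(\psi_t)+CL,\qquad\sum_{t\in J}\mu(\omega_t)\le2\sum_{t\in J}\omega_t(x_t)+CL.$$
Combining these with (10) gives
$$\sum_{t\in J}\psi_t(x_t)\le\frac\eta{15}\sum_{t\in J}\omega_t(x_t)+\frac{CdL^6}{\eta}.$$
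The total failure probability is at most $\delta/2$. ∎

## G Proof of Theorem 1

By Lemmas 1, 4 and 5, with probability at least $1-\delta$,
$$R_J(gh)\le3\eta N_J(g)+CdL^6/\eta$$
for all $J\in\mathcal J$, $\eta\in\mathcal E$, $g\in\mathcal G$ and $h\in\mathcal H$.

Partition $I$ into $O(L)$ members of $\mathcal J$, and add these inequalities with a common $\eta$ and $h$. This gives
$$\mathrm{Reg}_I(g)\le3\eta N_I(g)+CdL^7/\eta\qquad\text{for all }\eta\in\mathcal E.$$
Fact (F5) now gives the regret bound.

Step 2 of Algorithm 1 makes at most $T$ oracle calls. Step 4 makes one call for each of the $O(\log^2T)$ active auditors. ∎

## H Proof of Lemma 6

Fix an auditor, a round $t\in J$ and the history. Define
$$\chi_t=\frac{\psi_t^2}{\omega_t+\psi_t}\in[0,1],\qquad\tau=c_0\,\frac{\psi_t}{\omega_t+\psi_t},\qquad c_0=\frac1{216},$$
with $0/0=0$. These functions of $x$ do not depend on the realized perturbation. We first show that
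$$\mu(\chi_t)\le CdL/n.\tag{11}$$

Apply Lemma 2(c) conditionally on the Poisson points, with $\tau_i=\tau(z_i)$. Jensen's inequality then gives
$$\mathbb E_*\sum_i\big(\tau(z_i)\xi_i(f^*(z_i))-2\tau(z_i)^2|f^*(z_i)|\big)\le2d\ln(n+1).$$

We evaluate the left side by applying (F4) to the marked process $(z_i,\xi_i)$. Suppose that a point $x$ with a fresh table is added to the process. By Lemma 2(a), the new leader's value at $x$ has conditional law $p^x$, where
$$p^x_a\propto e^{M_a(x)-\kappa|a|}$$
and $M_a(x)$ is computed before the addition. Therefore
$$n\int\Big(\tau(x)\,\mathbb E_*\mathrm{Ent}(p^x)-2\tau(x)^2\,\mathbb E_*(1-p_0^x)\Big)\,\mu(dx)\le2d\ln(n+1).\tag{12}$$

Since $\kappa\le1$, the two largest values of $M_a(x)-\kappa|a|$ differ by at most $\Gamma_t(x)+1$. Also $\max_ap^x_a\ge1/3$. Hence
$$\mathrm{Ent}(p^x)\ge1-\max_ap_a^x\ge\tfrac13e^{-\Gamma_t(x)-1},$$
and so $\mathbb E_*\mathrm{Ent}(p^x)\ge\psi_t(x)/9$.

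Next, let $b=f^*(x)$ be the leader's value before the addition. Then $1-p^x_b\le2e^{1-\Gamma_t(x)}$, and $1-p^x_0\le|b|+(1-p^x_b)$. So
$$\mathbb E_*(1-p_0^x)\le6\big(\omega_t(x)+\psi_t(x)\big).$$
The integrand in (12) is thus at least $(c_0/9-12c_0^2)\chi_t=c_0\chi_t/18$. This proves (11).

By smoothness, the conditional mean of $\chi_t(x_t)$ given the past is at most $\mu(\chi_t)/\sigma$. By (F3), with probability at least $1-\delta/2$ every auditor satisfies
$$\sum_{t\in J}\chi_t(x_t)\le CdL\Big(1+\frac{|J|}{\sigma n}\Big).\tag{13}$$

Finally, the AM–GM inequality gives
$$\psi_t=\sqrt{(\omega_t+\psi_t)\chi_t}\le\frac\eta{30}(\omega_t+\psi_t)+\frac{15}{2\eta}\chi_t .$$
Since $\eta/30\le1/2$, it follows that $15\psi_t-\eta\omega_t\le225\chi_t/\eta$. Evaluate at $x_t$, sum over $t\in J$, and use (13). ∎

## I Proof of Theorem 2

Work on the events of Lemmas 1 and 6. Fix $g$ and $I$, and write $N=N_I(g)$ and $\bar N=|I|\mu(g)/\sigma$.

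If $N\le dL^3$, then $\mathrm{Reg}_I(g)\le N\le\sqrt{dL^3N}$ and the claim holds. So assume $N>dL^3$.

Partition $I$ into $O(L)$ members of $\mathcal J$. Apply Lemma 4 on each, with common parameters $(\eta,\kappa,n)$. This gives
$$
\mathrm{Reg}_I(g)\le3\eta N+\frac{CdL^2}\eta\Big(1+\frac{|I|}{\sigma n}\Big)+CL\Big(\kappa n\mu(g)+\frac{dL}\kappa\Big).
$$
Choose $\kappa$ within a factor two of $\min\{1,\sqrt{dL/(n\mu(g))}\}$. This value is at least $n^{-1/2}$, so it lies in the range of the grid. Tuning $\eta$ by (F5) yields
$$
\mathrm{Reg}_I(g)\le C\sqrt{dL^3}\left(\sqrt{N+\frac{N|I|}{\sigma n}}+\sqrt{n\mu(g)}\right)+CdL^2.
$$
The last term is at most $C\sqrt{dL^3N}$.

Now choose $n$ within a factor two of $\frac{|I|}\sigma\min\{1,\sqrt{N/\bar N}\}$, which lies in $[1,T/\sigma]$. If $\mu(g)=0$, both minima above are read as $1$. Then
$$\frac{N|I|}{\sigma n}\le2\max\{N,\sqrt{N\bar N}\},\qquad n\mu(g)\le2\sqrt{N\bar N}.$$
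Substituting gives the stated bound. The number of active auditors is $O(\log^4(T/\sigma))$, which gives the count of oracle calls. ∎

## J Proof of Proposition 1

Let $\mathcal X=[0,1]\cup\{2\}$, and let $g$ be the indicator of $[0,1]$. Draw independent uniform signs $b_1,\dots,b_m$. Put $z_1=1/2$ and $z_{j+1}=z_j-b_j2^{-j-1}$. The threshold at $z_{m+1}$ labels each $z_j$, $j\le m$, by $b_j$. Let $\mu$ put mass $1/2$ on the point $2$, and mass $1/(2m)$ on each of $z_1,\dots,z_m$.

The adversary works in phases $j=1,\dots,m$. In phase $j$, the context is $z_j$ with probability $1/m$ and is $2$ otherwise. When $z_j$ appears, it is labeled $b_j$ and the phase ends. After phase $m$, the context is always $2$. The point $2$ is always labeled $1$. All these laws have density at most $2$ with respect to $\mu$.

The count $N=N_{[T]}(g)$ is distributed as $\min\{m,\mathrm{Binomial}(T,1/m)\}$. Since $T/m\ge m$, we have $N=m$ with probability at least $1/2$.

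When $z_j$ appears, the learner's view is independent of $b_j$, so it errs with probability $1/2$. The best threshold makes no mistakes on $g$. Hence
$$\mathbb E\,\mathrm{Reg}_{[T]}(g)=\mathbb EN/2\ge m/4.$$
Some fixed choice of $b_1,\dots,b_m$ attains at least this average. ∎
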